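# A Short Self-Contained Proof of Goemans' Theorem on the Permutahedron

Claude

*Autonomous unpublished manuscript*

**Abstract** Goemans proved that the extension complexity of the permutahedron is $\Theta(n\log n)$. His proof and its later simplifications take the hard step, the existence of a sorting network with $O(n\log n)$ comparators, from Ajtai, Komlós and Szemerédi (AKS). This note gives a complete elementary proof in which that step takes about a page. It consists of a union bound, a three-step recursion, and a calculation showing that each round of $O(n)$ comparators halves a bound on the number of misplaced bits. Only the size of the network is controlled. Its depth plays no role in the theorem.

**Keywords** Permutahedron, extension complexity, sorting networks, halvers

**Mathematics Subject Classification (2020)** 90C10, 52B12, 68P10

## 1 Introduction

A polytope with exponentially many facets may be the projection of a polyhedron with few facets, and linear optimization over it then reduces to a small linear program. Such a polyhedron is called an *extended formulation*, and the least number of facets it can have is the *extension complexity* of the polytope. For the permutahedron, the convex hull of the $n!$ rearrangements of $(1,\dots,n)$, Goemans [5] determined this number to be $\Theta(n\log n)$. His lower bound counts faces. His upper bound turns a sorting network with $k$ comparators into a formulation with $2k$ inequalities, and then invokes the AKS network [1].

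The passage from networks to formulations has since been reproved by reflections [8], by factoring the slack matrix [4], and by a communication protocol [13]. It now takes a few lines. Each of these proofs still needs a sorting network of size $O(n\log n)$, and nearly all the difficulty of the theorem lies there. To obtain one, a reader has had to work through a version of the AKS construction [1,11,12] or the analysis of Goodrich's Zig-zag Sort [6]. These arguments maintain a family of error bounds, indexed by how far an element has strayed from its proper place.

In this note we prove the whole theorem from first principles. The new part is a sorting network of size $O(n\log n)$ whose analysis carries a single number from round to round: the number of misplaced ones in a $0/1$ input. We recover the formulation with $O(n\log n)$ variables and inequalities, also when $(1,\dots,n)$ is replaced by an arbitrary vector. For vectors with distinct entries we also recover the matching lower bound on facets, and the fact that a formulation with $O(n\log n)$ facets needs $\Omega(n\log n)$ variables. The polyhedral arguments are those of [5] and [8], included so that nothing is left to look up. The last section compares the network with earlier ones.

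## 2 Compact Formulation without the AKS Network

For $a\in\mathbb R^n$ with $a_1\le\dots\le a_n$, let $P(a)$ be the convex hull of all rearrangements of $a$. The permutahedron is $P_n=P(1,\dots,n)$. A polyhedron $Q\subseteq\mathbb R^D$ is an extended formulation of $P\subseteq\mathbb R^n$ if its projection onto the first $n$ coordinates is $P$.

We begin with Goemans' lower bound, in a form that also keeps track of $D$.

**Theorem 1** *If a polytope with $v$ vertices has an extended formulation $Q\subseteq\mathbb R^D$ with $f$ facets, then*
$$v\le\sum_{i=0}^{D}\binom fi\le 2^f .$$

*Proof* The preimages of the vertices are $v$ distinct nonempty faces of $Q$. A nonempty face is obtained from $Q$ by intersecting successively with the facets that contain it. Each intersection that changes the set lowers its dimension, so at most $D$ facets are needed to specify the face. □

If the entries of $a$ are distinct, its $n!$ rearrangements are distinct points on a sphere, so all of them are vertices of $P(a)$.

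**Corollary 1** *If $a$ has distinct entries, every extended formulation of $P(a)$ has at least $\log_2 n!=\Omega(n\log n)$ facets.*

We turn to the upper bound. For distinct positions $p$ and $q$, the *comparator* $(p,q)$ puts the smaller of the two entries of a vector at these positions into $p$, and the larger into $q$. A *network* is a sequence of comparators, and its *size* is their number. A *sorting network* puts every input into nondecreasing order.

Given a sorting network on $n$ positions, Goemans' polyhedron $Q$ has one variable for each input and two new variables for each comparator. If $u,v$ are the variables at positions $p,q$ just before the comparator $(p,q)$, they are replaced by the new variables $u',v'$, subject to
$$u+v=u'+v',\qquad u'\le u,\qquad u'\le v. \tag{1}$$
For each $i$, the last variable at position $i$ is set equal to $a_i$.

**Theorem 2** *For every sorting network of size $k$, the polyhedron $Q$ is an extended formulation of $P(a)$. It is described by $2k+n$ variables, $k+n$ equations and $2k$ inequalities.*

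*Proof* (after Kaibel and Pashkovich [8]) Running the network on a rearrangement of $a$ gives a point of $Q$. By convexity, the projection of $Q$ contains $P(a)$.

Conversely, (1) implies $u'\le u\le v'$, so $(u,v)$ lies on the segment from $(u',v')$ to $(v',u')$. At any point of $Q$, the vector before a comparator is therefore a convex combination of two rearrangements of the vector after it. The last vector is $a$, and $P(a)$ is convex and invariant under rearrangement. Working backwards, the input vector lies in $P(a)$. □

It remains to supply the network.

**Theorem 3** *There are sorting networks on $n$ positions of size $O(n\log n)$.*

Thresholding the entries of a vector commutes with comparators, so a network that sorts all $0/1$ vectors sorts all vectors (the zero-one principle [10]). In the construction, all inputs are $0/1$ vectors and all comparators $(p,q)$ have $p<q$. We use two facts.

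* **(a)** The number of ones in a prefix never increases, and neither does the number of zeros in a suffix.
* **(b)** Changing $s$ zeros of the input to ones changes exactly $s$ zeros of the output to ones, and nothing else. This holds because a network is a monotone map that preserves the number of ones.

A *block* is a set of $b$ positions. We write $A<B$ if every position of $A$ precedes every position of $B$. The first lemma is a one-sided form of the halver lemma of [1], with the usual random graph proof.

**Lemma 1** *For blocks $A<B$ and $0<\varepsilon<1$, there is a network on $A\cup B$ of size at most $4b/\varepsilon^2$, called an $\varepsilon$-halver, with the following property. If $A\cup B$ holds $t\le b$ ones, then at most $\varepsilon t$ of them end in $A$.*

*Proof* Let $d=\lceil 3/\varepsilon^2\rceil\le 4/\varepsilon^2$. For each $p\in A$, choose $d$ neighbors $q\in B$ uniformly and independently, and apply all these comparators $(p,q)$ in any order. Entries in $A$ only decrease and entries in $B$ only increase, so a pair stays in order once it has been compared. The final set $Z$ of positions holding ones is therefore *closed*: it contains all neighbors of $Z\cap A$.

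Fix a set $Z\subseteq A\cup B$ of size $t\le b$ with $|Z\cap A|>\varepsilon t$. Since $d\varepsilon^2\ge3$ and $d\varepsilon\ge1$, the probability that $Z$ is closed is
$$\Big(\frac{|Z\cap B|}{b}\Big)^{d|Z\cap A|}\le\Big(\frac{(1-\varepsilon)t}{b}\Big)^{d\varepsilon t}\le\Big(\frac{t}{e^{3}b}\Big)^{t}.$$
There are $\binom{2b}{t}\le(2eb/t)^t$ sets of size $t$, and $\sum_{t\ge1}(2/e^2)^t<1$. Hence for some choice of neighbors no such set is closed. □

We want to carry ones across many blocks. A left-to-right pass of halvers could lose an $\varepsilon$ fraction of them at every step. Instead, we move the ones to the even blocks and recurse on those. The recursive call has only half as many blocks, so we can afford to ask it for higher accuracy.

**Lemma 2** *For blocks $B_1<\dots<B_m$ and $0<\varepsilon<1$, there is a network on their union of size at most $2304\,mb/\varepsilon^2$, called an $\varepsilon$-sweep, with the following property for every $j\le m$. If $B_1,\dots,B_j$ together hold at most $b$ ones at the start, then $B_1,\dots,B_{j-1}$ together hold at most $\varepsilon b$ ones at the end.*

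*Proof* We use induction on $m$, for all $\varepsilon$ at once. For $m=1$ take the empty network. For $m\ge2$ apply, in this order:

1. an $(\varepsilon/8)$-halver to each pair $(B_1,B_2),(B_3,B_4),\dots$;
2. a $(3\varepsilon/4)$-sweep to the blocks $B_2,B_4,B_6,\dots$;
3. an $(\varepsilon/8)$-halver to each pair $(B_2,B_3),(B_4,B_5),\dots$.

Steps 1 and 3 use $m-1$ halvers in all, so the size is at most
$$\Big(256+\frac12\cdot\frac{16}{9}\cdot2304\Big)\frac{mb}{\varepsilon^2}=2304\,\frac{mb}{\varepsilon^2}.$$

The property is trivial for $j=1$. For $j\ge2$, let $g$ be the even one of $j-1$ and $j$. By (a), the first $j$ blocks hold at most $b$ ones at all times. Step 1 therefore leaves a total of at most $\varepsilon b/8$ ones in the odd blocks before $B_g$. Step 2 does not touch these blocks, and leaves at most $3\varepsilon b/4$ ones in the even blocks before $B_g$. By (a), the first $g-1$ blocks hold at most $7\varepsilon b/8$ ones from then on. This settles the case $j=g$. If $j=g+1$, step 3 leaves at most $\varepsilon b/8$ ones in $B_g$, for a total of at most $\varepsilon b$. □

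*Proof of Theorem 3* Let $N$ be the power of two with $4n\le N<8n$, and pad the input on the right with ones to length $N$. A comparator that touches the padding never does anything and can be deleted afterwards. So it suffices to sort the padded vectors.

Let $h\le n$ be the number of zeros. At any moment, let $L(c)$ be the number of ones in the first $c$ positions, and $R(c)$ the number of zeros in the remaining positions. The first $c$ positions hold $h-R(c)$ zeros, so
$$L(c)=R(c)+c-h. \tag{2}$$
The number of misplaced ones is $\delta=L(h)=R(h)$, and the vector is sorted exactly when $\delta=0$.

For $b$ dividing $N$, cut the positions into consecutive blocks of size $b$. A *forward sweep* is a $\frac1{12}$-sweep on these blocks. For every multiple $c$ of $b$ with $0\le c\le N-b$, and every real $w\ge b$, it satisfies
$$L(c+b)\le w\ \text{ before}\quad\Longrightarrow\quad L(c)\le w-\tfrac{11}{12}b\ \text{ after}. \tag{3}$$
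Indeed, by turning at most $w-b$ ones of its input into zeros we can arrange that $L(c+b)\le b$. Lemma 2 then gives $L(c)\le b/12$ in the output, and by (b), restoring the ones adds at most $w-b$.

A *backward sweep* is the mirror image, in which each comparator $(p,q)$ is replaced by $(N+1-q,N+1-p)$. Reversing the positions and exchanging zeros with ones turns (3) into
$$R(c)\le w\ \text{ before}\quad\Longrightarrow\quad R(c+b)\le w-\tfrac{11}{12}b\ \text{ after}, \tag{4}$$
for the same range of $c$ and $w$. The sorting network is the following.

> For $b=N/4,\,N/8,\,\dots,\,1$: apply three backward sweeps and then three forward sweeps, with blocks of size $b$.

Each round has size $O(N)$ by Lemma 2, so the total is $O(n\log n)$. We claim that if $\delta\le3b$ before the round with block size $b$, then $\delta\le\frac32b-1$ after it.

Let $c$ be the least multiple of $b$ with $c\ge h$. Then $c-h\le b-1$. Also $c\le N/4$, so $c+3b\le N$. At the start of the round, $R(c)\le R(h)\le3b$. Applying (4) three times, then (2), then (3) three times, we get
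$$
\begin{aligned}
R(c+3b)&\le 3b-\tfrac{11}{4}b=\tfrac14b &&\text{after the backward sweeps,}\\
L(c+3b)&\le\tfrac{13}{4}b+c-h &&\text{at the same moment,}\\
L(c)&\le\tfrac12b+c-h &&\text{after the forward sweeps.}
\end{aligned}
$$
All six uses of (3) and (4) have $w\ge\frac76b\ge b$, as required. Thus $\delta=L(h)\le L(c)\le\frac32b-1$, which proves the claim.

Before the first round, $\delta\le n\le N/4$, so the hypothesis of the claim holds. The claim passes it on from each round to the next. After the last round $\delta\le\frac12$, and hence $\delta=0$. □

Theorems 2 and 3, together with Corollary 1, give Goemans' theorem.

**Corollary 2** *For every $a$, the polytope $P(a)$ has an extended formulation with $O(n\log n)$ variables, equations and inequalities. If $a$ has distinct entries, and in particular for $P_n$, the extension complexity is $\Theta(n\log n)$.*

Finally, the bound of [5] on the number of variables also follows from Theorem 1.

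**Theorem 4** *Fix $\gamma\ge1$ and let $a$ have distinct entries. If $Q\subseteq\mathbb R^D$ is an extended formulation of $P(a)$ with $f\le\gamma n\ln n$ facets, then $D=\Omega(n\log n)$, with a constant depending only on $\gamma$.*

*Proof* By Theorem 1 and the binomial theorem,
$$\Big(\frac ne\Big)^n\le n!\le\sum_{i=0}^D\binom fi\le(2\gamma)^D\Big(1+\frac1{2\gamma}\Big)^f\le(2\gamma)^D\,n^{n/2}.$$
Hence $D\ln(2\gamma)\ge\frac12n\ln n-n$. □

## 3 Related work

Halvers, and their construction from expanding graphs, are due to Ajtai, Komlós and Szemerédi [1]. Their network was simplified by Paterson [11] and Seiferas [12]. These networks have depth $O(\log n)$, a stronger property that the permutahedron does not need and that we do not obtain.

The closest earlier construction is Goodrich's Zig-zag Sort [6], which also aims at size alone. It shares with ours the plan of halving the block size in each round and making passes in both directions, and its Overflow Lemma plays a role similar to our use of (b). Its passes visit the blocks one after another, using halvers strengthened by a recursive "attenuator". Its correctness proof bounds the error in each block according to that block's distance from the boundary between zeros and ones. Goodrich describes this analysis as fairly intricate, and it takes up much of his paper. Lemma 2 bounds the total loss of a pass independently of the number of blocks, and this is why a single invariant suffices here. Our constant, which we have not tried to optimize, is considerably larger than the one he reports.

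The pattern of steps 1–3 in Lemma 2 is that of the Brent–Kung prefix circuit [3]. Networks that repair a nearly sorted input have been studied as correction networks [9], and one round of our network can be viewed as an approximate correction network of linear size. We have not found Lemma 2, or the resulting proof of Theorem 3, in the literature.

Lemma 1 is an existence proof, which is all that Corollary 2 requires. As in [1], explicit expanders make the construction effective. By [2], for all large $b$ one can construct in deterministic polynomial time a $4$-regular graph on $b$ vertices whose nontrivial eigenvalues have absolute value at most $3.5$. A suitable power of it has degree $O(\varepsilon^{-\kappa})$, for an absolute constant $\kappa$, and normalized nontrivial eigenvalues of absolute value at most $\varepsilon^2$. Use this power to choose the neighbors in Lemma 1, and for bounded $b$ compare all pairs. If $x$ ones end in $A$ and $y$ in $B$, with $x+y=t\le b$, then closedness and the expander mixing lemma [7] give
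$$x\le xy/b+\varepsilon^2\sqrt{xy}.$$
If $x>\varepsilon t$, then $y\le(1-\varepsilon)b$ and so $\varepsilon x\le\varepsilon^2t$, a contradiction. In Lemma 2, replace $3/4$ and $1/8$ by $\theta$ and $(1-\theta)/2$, where $\theta<1$ satisfies $\theta^\kappa>1/2$. Sweeps then have size $O(mb/\varepsilon^\kappa)$ and the rest of the proof is unchanged. The formulation can thus be written down in deterministic polynomial time.
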